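# Exact Sparse Recovery via Homotopic ℓ₀-Minimization: An Asymptotically Sharp Restricted Isometry Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Homotopic ℓ₀-minimization reconstructs undersampled magnetic resonance images by following a family of concave priors from ℓ₁ towards ℓ₀. The recovery theorem of Trzasko and Manduca for such priors concerns a global minimizer, which continuation need not find, and shows no advantage over ℓ₁. In this paper, we prove exact recovery for the continuation procedure itself, with reweighted ℓ₁ inner steps, for concave priors with finite slope at the origin and a mildly decaying derivative. To an $S$-sparse signal and an order $M\ge2S$ we attach an explicit number $\chi\le S/M$, with equality only when all nonzero magnitudes coincide. For each $\varepsilon>0$, if $\chi$ is small enough and enough inner steps are taken, the restricted isometry condition $\delta_M^2\le1-(1+\varepsilon)\chi$ guarantees exact recovery after finitely many convex programs. The sharp condition for ℓ₁ is $\delta_M^2<1-S/M$. Conversely, for every signal in a large enough domain, some matrix with $\delta_M^2\le1-\chi+\frac54\chi^2$ traps the procedure at a false local minimum. The threshold is thus determined to first order as $\chi\to0$, and to that order it does not depend on the prior. For bounded priors, we also give a sufficient condition with explicit constants and a bound under noise.**

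*Index Terms*—**Compressive sensing (CS), concave priors, continuation, magnetic resonance imaging (MRI), nonconvex optimization, restricted isometry property.**

## I. INTRODUCTION

Scan time in magnetic resonance imaging (MRI) grows with the number of acquired samples. Compressive sensing (CS) reduces that number by exploiting sparsity, most often through ℓ₁-minimization [1], [2]. Trzasko and Manduca [3] proposed to replace the ℓ₁ norm by a concave prior whose scale $\sigma$ is gradually lowered, each problem being started from the solution of the previous one. In their experiments, this *homotopic ℓ₀-minimization* succeeded at sampling rates where ℓ₁-minimization failed.

The main theorem of [3] states that a restricted isometry condition makes the signal the global minimizer for every concave metric prior. Its authors point out two limitations. The condition does not reflect any gain from lowering $\sigma$, and the continuation procedure is not guaranteed to reach the global minimum.

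In this paper, we address both points. We prove that continuation with convex inner steps returns the signal exactly, under a condition that goes beyond the sharp ℓ₁ bound when the signal has unequal magnitudes and the order of the isometry is large enough. We also prove that the condition is asymptotically best possible for each individual signal. Earlier guarantees are reviewed in Sections II-A and II-B, and the new conditions are developed in Sections II-C to II-F. Section III summarizes the algorithm, Section IV gives examples, and the proofs are in the Appendix.

## II. THEORY

### A. Global Minimization With Concave Metric Priors

Let $f$ be a real or complex signal on a finite domain $\Omega$, with support $T$ of size $S\ge1$, and let $\Phi$ be an $N\times|\Omega|$ measurement matrix. The restricted isometry constant $\delta_M$ is the least $\delta$ such that

$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2 \tag{1}$$

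for all $v$ with at most $M$ nonzero entries. Our $M$ is written $2M$ in [3]. For a concave nondecreasing $\rho$ with $\rho(0)=0$, consider

$$\min_u\sum_{x\in\Omega}\rho\big(|u(x)|/\sigma\big)\quad\text{s.t. }\Phi u=\Phi f. \tag{2}$$

Theorem 1 of [3] asserts that (2) recovers $f$ when, for an even $M\ge2S$,

$$\delta_M<\big(1+\sqrt{M/S}\big)^{-1}. \tag{3}$$

Cai and Zhang [4] later showed that ℓ₁-minimization succeeds under the weaker condition

$$\delta_M^2<1-S/M, \tag{4}$$

and that (4) is sharp for each fixed ratio $M/S\ge4/3$. By the comparison theorem of Gribonval and Nielsen [5], (4) also suffices for (2). Larger constants are allowed for particular priors or signals. Zhang and Li [6] found the optimal bound on $\delta_{2S}$ for ℓ$_p$, and conditions that relax with a parameter of the prior appear in [7]–[9]. These nonconvex guarantees all concern global minimizers.

### B. Local Methods

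The standard local method for (2) is reweighted ℓ₁-minimization [10]. Needell [11] analyzed it under $\delta_{2S}<\sqrt2-1$, and Yin and Xin [12] showed that such iterations retain the uniform guarantees of ℓ₁. Davies and Gribonval [13] showed that reweighting can fail with $\delta_{2S}$ arbitrarily close to $1/\sqrt2$, the value in (4). Any gain must therefore depend on the signal.

Gains of this kind are known in other settings. Two-step reweighting improves the weak threshold of Gaussian matrices for certain amplitude distributions [14], and iterative support detection is effective for rapidly decaying signals [15]. Adaptive smoothing of the logarithmic prior has been studied by statistical mechanics [16]. We know of no earlier result that carries a reweighted scheme past (4) for all matrices obeying a restricted isometry bound, without prior information on the support.

### C. Continuation With General Concave Priors

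Throughout, $\rho:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\rho(0)=0$ and $\rho(r)/r\to1$ as $r\to0$. Let $w$ be its left derivative, with $w(0)=1$. We call $\rho$ *admissible* if

$$\sum_{k\ge0}w(2^k)^2<\infty, \tag{5}$$

and *bounded* if $\rho\le1$. Since $w(r)\le\rho(r)/r$, bounded priors are admissible. The Laplace prior $1-e^{-r}$, the Geman–McClure prior $r/(1+r)$ and the capped prior $\min\{r,1\}$ are bounded. The logarithm $\log(1+r)$ and the smoothed powers $((1+r)^p-1)/p$, $0<p<1$, are admissible. Unsmoothed powers have infinite slope at the origin and are not covered.

Linearizing $\rho$ at the current estimate $u$ gives the convex step

$$v\in\arg\min_{v}\sum_{x\in\Omega}w\big(|u(x)|/\sigma\big)\,|v(x)|\quad\text{s.t. }\Phi v=\Phi f. \tag{6}$$

Continuation starts from $u=0$ and a level $\sigma_0\ge\|f\|_\infty$. At each level it performs at least $J$ steps (6), and then multiplies $\sigma$ by a fixed $\beta\in(0,1)$. The first step is plain ℓ₁-minimization. Consequently, the procedure recovers $f$ under (4), and hence under (3); see the remark after Lemma 3.

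### D. Effective Sparsity

Label the support as $T=\{1,\dots,S\}$ so that the magnitudes $a_i=|f(i)|$ satisfy $a_1\ge\dots\ge a_S>0$. For $M>S$, define

$$s_j=\frac{\big(\sum_{i\ge j}a_i\big)^2}{\sum_{i\ge j}a_i^2},\qquad s(f)=\max_{1\le j\le S}s_j,\qquad \chi=\max_{1\le j\le S}\frac{s_j}{M-j+1}. \tag{7}$$

Here $s_j$ is the effective number of entries left once the $j-1$ largest have been found, and $M-j+1$ is the part of the order that is then still available. Related ratios were used by Wen, Zhang and Yu [17] to analyze orthogonal matching pursuit.

Since $1\le s_j\le S-j+1$, we have $1\le s(f)\le\chi M\le S$. Moreover, $\chi=S/M$ only if $a_1=\dots=a_S$.

### E. Conditions for Exact Recovery by Continuation

Our main result is that $\chi$ takes the place of $S/M$ in (4). Fix an admissible prior, $\beta\in(0,1)$ and $\varepsilon>0$. There are $\chi_0>0$ and $J$, depending only on these choices, such that continuation recovers $f$ exactly in finitely many steps whenever

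$$M\ge2S,\qquad \chi\le\chi_0,\qquad \delta_M^2\le1-(1+\varepsilon)\chi \tag{8}$$

(Theorem 1). The restriction $\chi\le\chi_0$ holds for every signal when $M\ge S/\chi_0$. It also holds at $M=2S$ when $s(f)\le\chi_0S$.

Conversely, let $M\ge2S$ and $|\Omega|\ge S+2M$. For every $f$ there is a matrix with

$$\delta_M^2\le1-\chi+\tfrac54\chi^2 \tag{9}$$

on which continuation fails for every prior and every schedule (Theorem 2). Hence the largest tolerable constant satisfies $1-\delta_M^2=(1+o(1))\chi$ as $\chi\to0$, provided enough inner steps are taken. It was observed in [3] that different priors give very similar reconstructions, and this threshold is indeed the same for all admissible priors to first order.

For bounded priors, one step per level suffices under a fully explicit condition (Theorem 3). If $s\ge s(f)$, $\Lambda\ge2$, $\theta>0$, $w(\theta)>0$ and $\delta=\delta_M<1$, the condition is

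$$(1-\delta^2)\Big(M-S-\frac{\Lambda^2s}{\theta^2}\Big)\ \ge\ s\left(\frac{1+2/\Lambda}{\beta\,w(\theta)}\right)^2. \tag{10}$$

Here $M$ may be smaller than $2S$, and (1) is needed only on sets that contain $T$. Theorem 3 also bounds the error for noisy data.

### F. Gradient Priors

Let $\Phi$ consist of rescaled rows of a $d$-dimensional discrete Fourier transform, including the zero frequency. Replace $|u(x)|$ and $|v(x)|$ in (6) by the Euclidean lengths of the periodic gradients. Differences are diagonal in the Fourier basis, so $\Phi v=\Phi f$ implies $\Phi\nabla v=\Phi\nabla f$ componentwise.

The proofs of Theorems 1 and 3 for exact data use only this relation and the comparison of the minimizer with $f$. They hold unchanged for entries in $\mathbb C^d$. Thus (8) or (10), with $S$, $s$, $\chi$ and $\sigma_0$ referring to $|\nabla f|$, yields $\nabla u=\nabla f$. The zero frequency then gives $u=f$.

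## III. METHODS

The procedure has the same two-level form as that of [3]. Its inner step is (6), whereas [3] uses a lagged diffusivity iteration, which we do not analyze.

**Algorithm 1.** Homotopic ℓ₀-minimization with convex steps

> $u=0$, $\ \sigma=\sigma_0\ge\|f\|_\infty$
>
> **repeat**
>
> &emsp;at least $J$ times (and finitely often), replace $u$ by any solution of (6)
>
> &emsp;$\sigma=\beta\sigma$

Under (8), with $J$ steps per level, $f$ is reached after $O(\log(2S\sigma_0/a_S))$ convex programs. The implied constant depends on $\rho$, $\beta$ and $\varepsilon$. Overestimating $\|f\|_\infty$ therefore costs only logarithmically many extra steps. The algorithm does not use $S$ or $\chi$. If $S$ is known and $\delta_{2S}<1$, one may stop at the first feasible $S$-sparse iterate.

## IV. EXAMPLES

*Explicit constants.* Take $\Lambda=2$ and $\beta=0.96$ in (10), with $\theta=1/2$ for the first two priors below and $\theta=1$ for the third. The following conditions are sufficient, with $s=s(f)$ and $\delta_M<1$.

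| Prior | Condition |
|---|---|
| Laplace | $(1-\delta_M^2)(M-S-16s)\ge12s$ |
| Geman–McClure | $(1-\delta_M^2)(M-S-16s)\ge22s$ |
| Capped | $(1-\delta_M^2)(M-S-4s)\ge4.4s$ |

For the Laplace prior at $M=2S$, this passes the ℓ₁ limit $1/\sqrt2$ once $s<S/40$. The constants have not been optimized.

*Geometric decay.* If $a_{i+1}\le ra_i$ with $r<1$, expanding the square in (7) gives $s(f)\le(1+r)/(1-r)$. For $r=1/2$ and $S>84$, the Laplace prior succeeds when $\delta_{2S}^2\le1-36/(S-48)$. Since $\chi\ge1/(S+1)$ at $M=2S$, (9) shows that the order $1/S$ cannot be improved.

*Linear decay.* A large dynamic range is not needed at high orders. If $a_i=S-i+1$ and $k=S-j+1$, then $s_j=3k(k+1)/(4k+2)$, and so $\chi\le3(S+1)/(4M)$. For $S\ge15$ and $M/S$ large enough, (8) with $\varepsilon=1/8$ gives recovery under $\delta_M^2\le1-0.9\,S/M$.

For large $M/S$, this condition does not suffice for ℓ₁-minimization, whose success depends only on the support and phases of $f$. Indeed, Theorem 2 applied to the signal with the same phases and unit magnitudes gives an ℓ₁ failure with $\delta_M^2\le1-S/M+\frac54(S/M)^2$.

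*Gaussian measurements.* For a bounded prior and a fixed support, $(1+\varepsilon)S+O\big(s\log(e|\Omega|/s)\big)$ Gaussian measurements recover all signals with $s(f)\le s$, with high probability (Corollary 1). On the same signals, ℓ₁-minimization needs on the order of $S\log(|\Omega|/S)$ measurements [18].

## V. CONCLUSION

We have shown that homotopic ℓ₀-minimization with reweighted ℓ₁ steps recovers sparse signals exactly beyond the sharp restricted isometry bound for ℓ₁. Its threshold has been identified for each signal and each admissible prior, to first order in $\chi$. The gain comes from unequal magnitudes, and to first order there is none when all magnitudes agree. These results concern the computed iterates and do not change the known thresholds for global minimizers. The exact threshold when $\chi$ is not small, and the behavior of the lagged diffusivity solver, remain open.

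## APPENDIX
## CONDITIONS FOR EXACT RECOVERY BY CONTINUATION

We write $h_A$ for the restriction of a vector $h$ to a set $A$. Three lemmas precede the theorems. The first is a form of the sparse decomposition argument of Cai and Zhang [4].

*Lemma 1:* Let $H\subset\Omega$ with $|H|<M$. Suppose that (1) holds, with $\delta<1$, on every set $U\supset H$ of size at most $M$. Then every $h$ satisfies

$$\|h\|_2\le\frac{\|h_{H^c}\|_1}{\sqrt{(1-\delta^2)(M-|H|)}}+\frac{\sqrt{1+\delta}}{1-\delta}\,\|\Phi h\|_2. \tag{11}$$

If $\Phi h=0$, then $\|h_H\|_2$ is at most $\delta$ times the first term on the right.

*Proof:* Put $K=M-|H|$, $\alpha=\|h_{H^c}\|_1/K$ and $b=\alpha\sqrt K$. Let $G$ be the union of $H$ with the $n$ indices outside $H$ at which $|h(x)|>\alpha$. The remainder $z=h_{G^c}$ has $\|z\|_\infty\le\alpha$ and $\|z\|_1\le(K-n)\alpha$. In particular, $\|z\|_2\le b$.

Suppose $\alpha>0$. The polytope $\{p\in[0,1]^{G^c}:\sum p(x)\le K-n\}$ has $0$–$1$ vertices. Hence there is a random set $I\subset G^c$ of size at most $K-n$ that contains each $x$ with probability $|z(x)|/\alpha$. Let $Z=\alpha z/|z|$ on $I$ and $Z=0$ elsewhere. If $\alpha=0$, take $I=\emptyset$ and $Z=0$. In both cases, $\mathbb EZ=z$ and $\|Z\|_2\le b$.

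Write $g=\|h_G\|_2$ and $r=\sqrt{g^2+b^2}\ge\|h\|_2$. The set $U=G\cup I$ contains $H$ and has at most $M$ elements, so $\|\Phi_U^*\Phi_U-\mathrm{Id}\|\le\delta$. Therefore

$$\operatorname{Re}\langle\Phi h_G,\Phi(h_G+Z)\rangle\ge g^2-\delta gr.$$

The expectation of the left side is $\operatorname{Re}\langle\Phi h_G,\Phi h\rangle\le g\nu$, where $\nu=\sqrt{1+\delta}\,\|\Phi h\|_2$. Thus $g\le\delta r+\nu$, and

$$r\le\sqrt{(\delta r+\nu)^2+b^2}\le\sqrt{\delta^2r^2+b^2}+\nu .$$

The function $r-\sqrt{\delta^2r^2+b^2}$ has slope at least $1-\delta$ and vanishes at $r_0=b/\sqrt{1-\delta^2}$. It follows that $r\le r_0+\nu/(1-\delta)$, which gives (11). If $\nu=0$, then $\|h_H\|_2\le g\le\delta r_0$. ∎

*Lemma 2:* Let $s\ge s(f)$ and $A\subset T$.

(a) $\|f_A\|_1\le\sqrt s\,\|f_A\|_2$. If $A\subset\{m+1,\dots,S\}$, then also $\|f_A\|_1\le\sqrt{\chi(M-m)}\,\|f_A\|_2$.

(b) For $c>0$, the magnitudes $a_i\le c$ have sum at most $sc$, and at most $2s$ magnitudes lie in $[c,2c]$. Also, $\|f\|_2\le\sqrt s\,a_1$.

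(c) If $\rho$ is bounded, then for every $u$ and $\sigma>0$,

$$\sum_{i\in T}w(|u(i)|/\sigma)\,a_i\le\sqrt s\,\|u-f\|_2+2s\sigma .$$

*Proof:* (a) Let $A\subset\{m+1,\dots,S\}$ be nonempty, where $m\ge0$, and put $\lambda=\|f_A\|_1/\|f_A\|_2^2$. Then

$$\frac{\|f_A\|_1^2}{\|f_A\|_2^2}=\sum_{i\in A}(2\lambda a_i-\lambda^2a_i^2).$$

Among indices $i>m$, the summand is positive exactly on a nonempty final segment $\{j,\dots,S\}$. The right side is at most the sum over that segment, which is at most $s_j$ by maximizing over $\lambda$. Finally, $s_j\le s$ and $s_j\le\chi(M-j+1)\le\chi(M-m)$.

(b) By (a), $\|f_A\|_1^2\le s\|f_A\|_\infty\|f_A\|_1$, so $\|f_A\|_1\le s\|f_A\|_\infty$. All three claims follow, the last from $\|f\|_2^2\le a_1\|f\|_1$.

(c) Let $e=\|u-f\|_2$, and for $\tau>0$ put $A_\tau=\{i\in T:|u(i)|\le\tau\}$. On this set, $a_i^2\le|u(i)-f(i)|^2+2\tau a_i$. By (a), $B=\|f_{A_\tau}\|_1$ satisfies $B^2\le s(e^2+2\tau B)$. Hence $B\le\sqrt s\,e+2s\tau$.

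The function $w$ is left-continuous and decreases from $1$ to $0$. Thus $w(r)=\mu([r,\infty))$ for a probability measure $\mu$ on $(0,\infty)$, whose mean is $\int_0^\infty w\le1$. The sum in (c) equals $\int\|f_{A_{\tau\sigma}}\|_1\,d\mu(\tau)$, and the claim follows. ∎

*Lemma 3:* Let $v$ minimize $\sum_xw_x|v(x)|$, with $w_x\ge0$, over a set that contains $f$. Put $h=v-f$. For every $H\subset\Omega$,

$$\sum_{x\notin H}w_x|h(x)|\le\sum_{x\in H}w_x\min\{|f(x)|,|h(x)|\}+2\sum_{x\notin H}w_x|f(x)|. \tag{12}$$

*Proof:* Minimality gives

$$\sum_{x\notin H}w_x|v(x)|\le\sum_{x\in H}w_x\big(|f(x)|-|v(x)|\big)+\sum_{x\notin H}w_x|f(x)|.$$

Now use $|f|-|v|\le\min\{|f|,|h|\}$ on $H$ and $|h|\le|v|+|f|$ off $H$. ∎

Under (4), the last part of Lemma 1 gives $\|h_T\|_1<\|h_{T^c}\|_1$ for every nonzero null vector $h$. By (12) with $H=T$, the step (6) then maps both $u=0$ and $u=f$ to $f$. This is the known case.

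To go beyond it, we show that the error stays proportional to $\sigma$, so that few indices outside the support ever receive small weights. Contraction across reweighting stages, with a count of the wrongly discounted entries, also underlies Zhang's analysis of multistage convex relaxation [19].

*Theorem 1:* Let $\rho$ be admissible, $\beta\in(0,1)$ and $\varepsilon>0$. There are $\chi_0>0$, $\Lambda\ge1$ and an integer $J$, depending only on $\rho$, $\beta$ and $\varepsilon$, with the following property. If $f$ and $\Phi$ satisfy (8), then every iterate of Algorithm 1 computed at a level $\sigma\le a_S/(2\Lambda\sqrt S)$ equals $f$.

*Proof:* Put $q=(1+\varepsilon)^{-1/4}<1$. Choose $\eta\in(0,1/4]$ so small that

$$\gamma:=(1-\eta)^{3/2}\sqrt{1+\varepsilon}-\eta\ \ge\ \frac1{q(1-\eta)} .$$

Choose $\theta\in(0,1]$ with $w(2\theta)\ge1-\eta$. By (5), choose $R\ge1$ with $\sum_{k\ge0}w(2^k\eta R)^2\le\eta^2/4$. Set

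$$\Lambda=\frac{12R}{\beta(1-q)},\qquad\chi_0=\frac{\eta\theta^2}{4\Lambda^2},$$

and take $J$ with $q^J\le\beta/2$. Let $s=\chi M$, so that $1\le s(f)\le s\le S$.

Consider one step (6) at level $\sigma$, from $u$ to $v$. Write $e=\|u-f\|_2$, $h=v-f$ and $w_x=w(|u(x)|/\sigma)$. We claim that

$$e\le\Lambda\sqrt s\,\sigma\quad\Longrightarrow\quad\|h\|_2\le qe+6R\sqrt s\,\sigma. \tag{13}$$

Let $m$ be the number of magnitudes $a_i>\Lambda^2\sigma$, and put $D=M-m$. Since $M\ge2S$, we have $s\le2\chi D$. Define

$$H=\{x:\ |f(x)|>\theta\sigma\ \text{ or }\ |u(x)|>2\theta\sigma\}.$$

By Lemma 2(b), at most $\Lambda^2s/\theta$ magnitudes lie in $(\theta\sigma,\Lambda^2\sigma]$. At most $e^2/(\theta\sigma)^2\le\Lambda^2s/\theta^2$ indices have both $|f(x)|\le\theta\sigma$ and $|u(x)|>2\theta\sigma$. Hence

$$|H|\le m+\frac{2\Lambda^2s}{\theta^2}\le m+\frac{4\Lambda^2\chi}{\theta^2}D\le m+\eta D .$$

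Off $H$ the weights are at least $1-\eta$. Lemma 1 and (8) therefore give

$$\sum_{x\notin H}w_x|h(x)|\ge(1-\eta)^{3/2}\sqrt{(1+\varepsilon)\chi D}\;\|h\|_2. \tag{14}$$

To bound the right side of (12), split $T$ into three classes. The second and third lie in $H$, because $R\ge\theta$.

1. *Indices with $a_i\le R\sigma$.* By Lemma 2(b), they contribute at most $2Rs\sigma$.

2. *Indices with $a_i>R\sigma$ and $|u(i)|\ge\eta a_i$.* Each band $[2^kR\sigma,2^{k+1}R\sigma)$ contains at most $2s$ of them, with weights at most $w(2^k\eta R)$. Their squared weights thus sum to at most $\eta^2s/2\le\eta^2\chi D$. By Cauchy–Schwarz, they contribute at most $\eta\sqrt{\chi D}\,\|h\|_2$.

3. *The set $P$ of indices with $a_i>R\sigma$ and $|u(i)|<\eta a_i$.* Here $|u(i)-f(i)|\ge(1-\eta)a_i$, so $\|f_P\|_2\le e/(1-\eta)$. By Lemma 2(a), the members with $i>m$ contribute at most $\sqrt{\chi D}\,e/(1-\eta)$. The others have $a_i>\Lambda^2\sigma$ and contribute at most $\|f_P\|_2^2/(\Lambda^2\sigma)\le2s\sigma$.

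Combining these bounds with (12) and (14) yields

$$\gamma\sqrt{\chi D}\,\|h\|_2\le\frac{\sqrt{\chi D}}{1-\eta}\,e+2(R+1)s\sigma. \tag{15}$$

Since $\gamma\ge1$, $\chi D\ge s/2$ and $2\sqrt2(R+1)\le6R$, this proves (13).

At the start, $e=\|f\|_2\le\sqrt s\,\sigma_0$ by Lemma 2(b). Because $6R=\beta(1-q)\Lambda/2$, (13) preserves the bound $e\le\Lambda\sqrt s\,\sigma$ within a level. After $J$ or more steps at that level,

$$e\le\Big(q^J\Lambda+\frac{6R}{1-q}\Big)\sqrt s\,\sigma\le\Lambda\sqrt s\,\beta\sigma .$$

The hypothesis of (13) therefore holds at the next level, and by induction at every step.

Finally, let $\sigma\le a_S/(2\Lambda\sqrt S)$. Then $R\sigma<a_S$ and $e\le a_S/2$, so the first and third classes are empty. The right side of (15) may be replaced by zero, and $h=0$. ∎

The converse uses a matrix with a one-dimensional null space, following Davies and Gribonval [13]. The null vector is adapted to the signal, and it uses the largest entries of $f$ to absorb part of the order $M$.

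*Theorem 2:* Let $M\ge2S$ and $|\Omega|\ge S+2M$. For every $f$ there are a matrix $\Phi$, real if $f$ is real, and a feasible point $u^*\ne f$ such that

$$\delta_M\le1-\frac{\chi}{2+2\chi},$$

which implies (9), and the following holds. For every prior of Section II-C, and all $\sigma_0$, $\beta$ and $J$, every iterate of Algorithm 1 equals $u^*$. Moreover, $u^*$ is the unique ℓ₁ minimizer and a strict local minimizer of (2) for every $\sigma>0$.

*Proof:* Let $j$ attain the maximum defining $\chi$. Put

$$A=\{j,\dots,S\},\quad F=\{1,\dots,j-1\},\quad D=M-j+1,\quad B=\|f_A\|_1,\quad Q=\|f_A\|_2^2 .$$

Then $\chi=B^2/(DQ)$ and $|F|<D$. Choose $V\subset\Omega\setminus T$ with $|V|=2D$. For $0<\alpha<B/(2D)$, define

$$h=-f\ \text{ on }A,\qquad h=-\alpha f/|f|\ \text{ on }F,\qquad h=\alpha\ \text{ on }V,$$

and $h=0$ elsewhere. Since $B\le Da_j$, we have $\alpha<a_j$.

Every set $U$ of size at most $M=|F|+D$ satisfies $\|h_U\|_2^2\le Q+M\alpha^2$. Consequently,

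$$\frac{\|h_{U^c}\|_2^2}{\|h\|_2^2}\ge\frac{D\alpha^2}{Q+(|F|+2D)\alpha^2}.$$

As $\alpha\uparrow B/(2D)$, we have $D\alpha^2\to\chi Q/4$. Since $|F|<D$, the limit of the right side exceeds $\omega:=\chi/(4+3\chi)$. Fix $\alpha$ for which the right side is at least $\omega$.

Let $\Phi$ have $|\Omega|-1$ rows and satisfy

$$\Phi^*\Phi=\frac2{1+\omega}\Big(\mathrm{Id}-\frac{hh^*}{\|h\|_2^2}\Big).$$

For an $M$-sparse unit vector $v$, Cauchy–Schwarz gives $|\langle v,h\rangle|^2\le(1-\omega)\|h\|_2^2$. Thus $\|\Phi v\|_2^2$ lies between $2\omega/(1+\omega)$ and $2/(1+\omega)$, and

$$\delta_M\le\frac{1-\omega}{1+\omega}=1-\frac{\chi}{2+2\chi}.$$

It follows that $1-\delta_M^2\ge\chi(1+\frac34\chi)/(1+\chi)^2\ge\chi-\frac54\chi^2$.

Put $u^*=f+h$, which vanishes on $A$. The feasible points are $u^*+zh$ for scalars $z$. Their magnitudes are $|z|a_i$ on $A$, at least $|u^*(i)|-\alpha\operatorname{Re}z$ on $F$, and at least $|u^*(x)|+\alpha\operatorname{Re}z$ on $V$. Magnitudes can therefore decrease on only one of $F$ and $V$, and the total decrease is at most $2D\alpha|z|$.

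Suppose the weights equal $1$ on $A$ and lie in $[0,1]$ elsewhere. The weighted ℓ₁ objective at $u^*+zh$ then exceeds its value at $u^*$ by at least $(B-2D\alpha)|z|$, which is positive for $z\ne0$. Both $u=0$ and $u=u^*$ produce such weights, at every level. Hence all iterates equal $u^*$.

Finally, $r\mapsto\sigma\rho(r/\sigma)$ is nondecreasing and $1$-Lipschitz, with slope $1$ at the origin. So $\sigma$ times the objective of (2) increases by at least $(B-2D\alpha)|z|-o(|z|)$, and $u^*$ is a strict local minimizer. ∎

*Theorem 3:* Let $\rho$ be bounded, $s\ge s(f)$, $\Lambda\ge2$, $\theta>0$ and $w(\theta)>0$. Suppose that (1) holds, with $\delta<1$, on all sets $U\supset T$ of size at most $M$, and that (10) holds. Take $J=1$.

(a) Every iterate computed at a level $\sigma\le a_S/(2\Lambda\sqrt s)$ equals $f$.

(b) Suppose instead that data $y$ satisfy $\|\Phi f-y\|_2\le\zeta$ with $\zeta>0$, and replace the constraint in (6) by $\|\Phi v-y\|_2\le\zeta$. Put

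$$\nu=\frac{2\sqrt{1+\delta}}{1-\delta}\,\zeta,\qquad\sigma_*=\frac{2\nu}{(1-\beta)\Lambda\sqrt s}.$$

Start from $\sigma_0\ge\max\{a_1,\sigma_*\}$ and update the level by $\sigma\leftarrow\max\{\sigma_*,(1+\beta)\sigma/2\}$. Then every iterate computed at level $\sigma_*$ is within ℓ₂ distance $(1+\beta)\nu/(1-\beta)$ of $f$.

*Proof:* Put $\nu=0$ in case (a), and let

$$\kappa=w(\theta)\sqrt{(1-\delta^2)(M-S-\Lambda^2s/\theta^2)} .$$

Condition (10) states that $\beta\kappa\ge(1+2/\Lambda)\sqrt s$. Use the notation $e$, $h$, $w_x$ of Theorem 1, and assume $e\le\Lambda\sqrt s\,\sigma$, as is true at the start.

The set $H=T\cup\{x:|u(x)|>\theta\sigma\}$ has at most $S+\Lambda^2s/\theta^2$ elements. Off $H$, the signal vanishes and the weights are at least $w(\theta)$. Lemmas 1 and 3 give

$$\kappa\,(\|h\|_2-\nu)\le\sum_{i\in T}w_i\min\{a_i,|h(i)|\}. \tag{16}$$

By Lemma 2(c), the right side is at most $(\Lambda+2)s\sigma$. Hence

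$$\|h\|_2\le\beta\Lambda\sqrt s\,\sigma+\nu .$$

In case (a), this carries the assumption on $e$ to the next step. In case (b), $\sigma\ge\sigma_*$ gives $\|h\|_2\le\frac{1+\beta}2\Lambda\sqrt s\,\sigma$. This does the same, and at $\sigma=\sigma_*$ it is the stated bound.

To finish (a), let $\sigma\le a_S/(2\Lambda\sqrt s)$. Then $e\le a_S/2$ and $\sigma\le a_S/4$. On $T$ we have $|u(i)|\ge a_i/2$, and so $w_i\le2\sigma/a_i$. Summing over dyadic bands with Lemma 2(b),

$$\sum_{i\in T}w_i^2\le2s\sum_{k\ge0}\Big(\frac{2\sigma}{2^ka_S}\Big)^2\le\frac{2s}3<\kappa^2 .$$

By Cauchy–Schwarz, (16) forces $h=0$. ∎

*Corollary 1:* Fix a bounded prior, $\beta\in(0,1)$ and $\varepsilon>0$. There is a constant $C$, depending only on these, with the following property. Fix $T$, $1\le s\le S$ and $t>0$, and let $\Phi$ have independent standard real Gaussian entries. If

$$N\ge(1+\varepsilon)S+C\big(s\log(e|\Omega|/s)+t\big),$$

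then, with probability at least $1-2e^{-t}$, Algorithm 1 recovers every $f$ with support $T$ and $s(f)\le s$.

*Proof:* Put $\lambda=(1+\varepsilon)^{-1/3}$ and $\delta=2\lambda/(1+\lambda^2)<1$. Fix $\theta$ with $w(\theta)>0$, and take $\Lambda=2$. Choose $K=\lceil C_1s\rceil$ so that (10) holds with $M=S+K$, where $C_1\ge1$ depends only on $\rho$, $\beta$ and $\varepsilon$. If $M>|\Omega|$, then $N\ge|\Omega|$ for large $C$, and $\Phi$ is almost surely injective.

Otherwise, there are at most $(e|\Omega|/K)^K$ sets $U\supset T$ of size $M$. For each, the singular values of $\Phi_U$ lie within $\sqrt M+\xi$ of $\sqrt N$, except with probability $2e^{-\xi^2/2}$ [20]. Take $\xi^2=2K\log(e|\Omega|/K)+2t$ and apply the union bound. For large $C$,

$$(\sqrt M+\xi)^2\le\frac M\lambda+\frac{\xi^2}{1-\lambda}\le\lambda^2N .$$

The matrix $\Phi/\sqrt{N(1+\lambda^2)}$ then satisfies (1) with constant $\delta$ on all these sets. Rescaling $\Phi$ does not affect the algorithm, so Theorem 3 applies. ∎
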